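\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1_{y<x}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Volterra backstepping at any decay rate for the linearized Korteweg-de Vries equation with right endpoint controllers and for a class of equations of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backstepping kernel model of the Korteweg-de Vries (KdV) equation with right endpoint controllers is overdetermined. The same happens for equations of order $n\ge3$ with fewer than $n-1$ Dirichlet conditions at the uncontrolled end. We remove this obstruction by treating the lower order coefficients of the target system as unknowns. We prove that an operator $(-i\partial_x)^n+(\text{smooth terms of order}\le n-2)$, acting on functions with $\lfloor n/2\rfloor$ Dirichlet conditions at $x=0$, is conjugated by a Volterra transformation with a $C^n$ kernel to a formally self-adjoint differential operator, which is nonnegative if $n$ is even. The one hypothesis is that the nonsymmetric part of the operator vanishes to a given finite order at $x=0$. It is automatic for real equations of order three or four and for symmetric operators with an arbitrary potential added. The number $\lfloor n/2\rfloor$ is optimal. This gives backstepping controllers with any decay rate on any interval, and observers if the hypothesis also holds at the other end. The linearized KdV, Kawahara and clamped Kuramoto-Sivashinsky equations are covered. For KdV, one kernel stabilizes small solutions of the nonlinear equation by state feedback, uniformly over all $C^1$ motions of the right endpoint in $(0,L]$. In the linear case, a Volterra design using only the Neumann controller and one measurement exists exactly when the length is not critical.
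\end{abstract}

\section{Introduction}
This article concerns boundary feedback design for the linearized Korteweg-de Vries (KdV) equation on $\Omega=(0,L)$,
\begin{equation}\label{kdv}
\begin{cases}
u_t+u_x+u_{xxx}=0\quad\text{in }\Omega\times\mathbb R_+,\\
u(0,t)=0,\quad u(L,t)=U(t),\quad u_x(L,t)=V(t),\\
u(x,0)=u_0(x),
\end{cases}
\end{equation}
and for its analogues of higher order. The underlying nonlinear equation
\begin{equation}\label{nkdv}
u_t+u_x+u_{xxx}+uu_x=0
\end{equation}
describes long waves in a channel, which is driven here from its right end. When $U=V=0$ the $L^2$ norm cannot grow. Still, \eqref{kdv} has undamped solutions if $L$ lies in Rosier's set of \emph{critical lengths} \cite{Ros}
\[
\mathcal N=\Big\{2\pi\sqrt{(j^2+jl+l^2)/3}\;:\;j,l=1,2,\dots\Big\}.
\]

The backstepping method \cite{KS,survey} seeks a Volterra transformation
\begin{equation}\label{trans}
w(x,t)=u(x,t)-\int_0^xk(x,y)u(y,t)\,dy
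\end{equation}
that turns the plant into a target system whose decay is evident. The classical target is $w_t+w_x+w_{xxx}+\lambda w=0$ with homogeneous boundary conditions. It requires that, on $\Delta=\{0\le y\le x\le L\}$,
\begin{equation}\label{over}
\begin{cases}
k_{xxx}+k_{yyy}+k_x+k_y+\lambda k=0,\\
k(x,0)=k_y(x,0)=0,\\
k(x,x)=0,\quad k_x(x,x)=\lambda x/3.
\end{cases}
\end{equation}
This model has one condition too many, and it has no smooth solution \cite{OB}.

Two ways around \eqref{over} are known. Coron and L\"u \cite{CL} gave up the Volterra structure. Their Fredholm transformation, whose kernel is in $H^1$ of the square, yields any decay rate when $L\notin\mathcal N$. \"Ozsar{\i} and Batal \cite{OB} kept the Volterra structure and dropped the condition $k_y(x,0)=0$. The target then contains the trace term $k_y(x,0)w_x(0,t)$. Decay follows on every interval, but the proof needs a small $\lambda$ and gives a small rate. Batal and \"Ozsar{\i} \cite{BO} built observers in the same way, and pointed out that overdetermined kernel models arise for many other equations. These works lead to the following question (compare \cite[Problem 1.7]{OB}).

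\begin{prob}\label{prob}
Given $L>0$ and $\lambda>0$, does some Volterra transformation map \eqref{kdv} onto a differential equation, free of trace and integral terms, whose $L^2$ norm decays at the rate $\lambda$? Can this be done for equations of higher order?
\end{prob}

We show that the answer for \eqref{kdv} is yes, and that the condition to drop from \eqref{over} is $k(x,x)=0$. The target becomes
\begin{equation}\label{target}
\begin{cases}
w_t+w_{xxx}+c(x)w_x+\tfrac12c'(x)w+\lambda w=0,\\
w(0,t)=w(L,t)=w_x(L,t)=0.
\end{cases}
\end{equation}
The operator $c\,\partial_x+\frac12c'$ is skew-symmetric. Hence $\frac{d}{dt}\|w\|^2=-2\lambda\|w\|^2-|w_x(0,t)|^2$ for every real $c$, and we may let the kernel choose $c$. The kernel model is now nonlinear:
\begin{equation}\label{kernel}
\begin{cases}
k_{xxx}+k_{yyy}+c(x)k_x+k_y+\big(\tfrac12c'(x)+\lambda\big)k=0,\qquad c(x)=1+3\dfrac{d}{dx}k(x,x),\\
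k(x,0)=k_y(x,0)=0,\\
(k_x-k_y+k^2)(x,x)=2\lambda x/3.
\end{cases}
\end{equation}
Imposing $k(x,x)=0$ would give back \eqref{over}. The controllers are
\begin{equation}\label{UV}
U=\int_0^Lk(L,y)u\,dy,\qquad V=\int_0^L\big(k_x(L,y)+k(L,L)k(L,y)\big)u\,dy.
\end{equation}

We solve \eqref{kernel} by a change of unknown. If $T$ denotes the transformation \eqref{trans}, the operator $Q=(T^*T)^{-1}$ satisfies a \emph{linear} equation. We construct a positive solution of that equation and recover $T$ by triangular factorization.

This procedure works at every order. Put $D=-i\partial_x$ and
\begin{equation}\label{P}
P=D^n+\sum_{j=0}^{n-2}p_j(x)D^j,\qquad n\ge3,\qquad m=\lfloor n/2\rfloor,\qquad r=n-m,
\end{equation}
with complex $p_j\in C^\infty[0,L]$. (A term of order $n-1$ can first be removed by multiplying the unknown by an exponential factor.) The general plant is
\begin{equation}\label{plant}
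\begin{cases}
u_t+\sigma Pu=0\quad\text{in }\Omega\times\mathbb R_+,\\
\partial_x^ju(0,t)=0\ \ (0\le j<n_0),\qquad \partial_x^ju(L,t)=U_j(t)\ \ (0\le j<n_1),
\end{cases}
\end{equation}
where $n_1=n-n_0$ and one of the following holds:
\begin{equation}\label{cases}
n\text{ even},\ \sigma\ne0,\ \Re\sigma\ge0,\ n_0=m;\qquad
n\text{ odd},\ \sigma=-i,\ n_0=m;\qquad
n\text{ odd},\ \sigma=i,\ n_0=r.
\end{equation}
Model \eqref{kdv} is the case $P=D^3-D$, $\sigma=-i$. If only the free traces at $x=0$ are measured, we use, as in \cite{BO}, an observer
\begin{equation}\label{observer}
\hat u_t+\sigma P\hat u=\sum_{j=n_0}^{n-1}G_j(x)\,\partial_x^j(\hat u-u)(0,t)
\end{equation}
with the same boundary conditions and inputs as the plant. The error $\tilde u=\hat u-u$ then has homogeneous boundary conditions and solves
\begin{equation}\label{error}
\tilde u_t+\sigma P\tilde u=\sum_{j=n_0}^{n-1}G_j(x)\,\partial_x^j\tilde u(0,t).
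\end{equation}

\subsection{More on the literature}
For KdV controlled from the left, the uncontrolled end carries two conditions and the classical target works. See Cerpa and Coron \cite{CC} for state feedback and Marx and Cerpa \cite{MC} for output feedback. The approach of \cite{OB} was applied to higher order Schr\"odinger equations in \cite{OY}. For the Kuramoto-Sivashinsky equation, the transformations of \cite{CL2} and of the recent papers \cite{BKS,GF} are of Fredholm type. Rapid stabilization of KdV has also been obtained from Gramians \cite{CCr,Ng}, following Komornik \cite{Ko} and Urquiza \cite{Ur}. So rapid stabilizability of these particular models on a fixed interval is not the novelty here. What is new, to our knowledge, is the exact Volterra equivalence, its validity at every order, and the designs that rest on it. One of these uses the fact that a Volterra transformation restricts to every subinterval $(0,\ell)$, and handles a moving endpoint without advance knowledge of its motion. For open loop control of KdV on moving domains, see \cite{NC}.

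Several classical ideas enter the proof. Triangular factorization through a linear integral equation is due to Gelfand and Levitan \cite{GL}; see also \cite{GK}. That factoring an intertwining operator produces new differential operators is the principle of the dressing method of Zakharov and Shabat \cite{ZS}. Equations of Gelfand-Levitan type were used in higher order inverse problems by Sakhnovich \cite{Sa} and Khachatryan \cite{Kh}. Our contour integral adapts Rosenblum's formula \cite{Rb}, and our density lemma uses an entire function argument familiar from completeness theorems such as \cite{Sh}. For $n\ge3$, transformation operators onto a \emph{prescribed} operator exist for analytic coefficients \cite{Sa} and can fail to exist otherwise \cite{Mat,Mal}. Our target is not prescribed, and no analyticity is needed.

\subsection{Preliminaries, notation, and main results}
We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and the inner product of $L^2(\Omega)$, the latter being linear in its first entry. The symbol $\lesssim$ hides a constant that depends only on the fixed data. Let
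\[
H^n_d=\{u\in H^n(\Omega):u^{(j)}(0)=0\text{ for }j<d\},\qquad
\cD=\{u\in H^n_{n_0}:u^{(j)}(L)=0\text{ for }j<n_1\},
\]
where $d\ge1$. As usual, $H_0^m$ is the closure of $C_c^\infty=C_c^\infty(\Omega)$ in $H^m$. The formal adjoint of $P$ is $P^*$, and $\bar P\varphi=\overline{P\bar\varphi}$.

A kernel on $[0,L]^2$ is of class $\cC^l$ if its restrictions to $\{y<x\}$ and $\{y>x\}$ extend to $C^l$ functions on the closed triangles. The associated integral operator is compact on $L^2$, and it maps $H^j$ into $H^{j+1}$ for $0\le j<l$. For $k\in C^l(\Delta)$ we put $(\Upsilon_ku)(x)=\int_0^xk(x,y)u(y)\,dy$. It is standard that $(I-\Upsilon_k)^{-1}=I+\Upsilon_{k_1}$ with $k_1\in C^l(\Delta)$. Thus $I-\Upsilon_k$ is an isomorphism of $H^j$ for $j\le l$. It acts on the traces at $x=0$ by a triangular matrix with unit diagonal, so for $l=n$ it maps each $H^n_d$ onto itself.

Write $P-P^*=\sum_{j\le n-2}\beta_j(x)D^j$. For $a\in\{0,L\}$ we consider the condition
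\[
(\mathrm H_a)\qquad\text{as }x\to a,\quad
\beta_j(x)=O(|x-a|^{j})\ \text{ if $n$ is odd},\qquad
\beta_j(x)=O(|x-a|^{j-1})\ \text{ if $n$ is even}.
\]
It places no restriction on $\beta_0$, nor on $\beta_1$ if $n$ is even. So it holds at both ends whenever $P$ is a formally self-adjoint operator plus a complex potential. It also holds for every real equation \eqref{plant} of order three or four.

A \emph{target operator} is an operator $\tilde P=D^n+\sum_{j\le n-2}\tilde p_jD^j$ with $\tilde p_j\in C^j[0,L]$ such that $\tilde P^*=\tilde P$ and, if $n$ is even, $\ip{\tilde Pw}{w}\ge0$ for all $w\in H^n\cap H^m_0$. Here is the main result.

\begin{thm}\label{main}
Let $P$ be as in \eqref{P} and satisfy $(\mathrm H_0)$. There exist $k\in C^n(\Delta)$, with $\partial_y^jk(x,0)=0$ for $j<r$, and a target operator $\tilde P$ such that
\begin{equation}\label{inter}
(I-\Upsilon_k)Pu=\tilde P(I-\Upsilon_k)u\qquad\text{for all }u\in H^n_m.
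\end{equation}
If $\bar P=(-1)^nP$, then $k$ can be chosen real.
\end{thm}

The change of target is unavoidable, the number $m$ cannot be lowered, and some condition at $x=0$ is needed.

\begin{prop}\label{sharp}
Let $P$ be as in \eqref{P}, $k\in C^n(\Delta)$ and $T=I-\Upsilon_k$.
\begin{enumerate}
\item[(a)] If $\gamma\in\mathbb C$ and $T(P-\gamma)=PT$ on $H^n_{n-2}$, then $\gamma=0$.
\item[(b)] If $P=D^n+i$, no target operator satisfies $TPu=\tilde PTu$ for all $u\in H^n$ with $u^{(j)}(0)=0$ for $j<m-1$.
\item[(c)] If \eqref{inter} holds with a target operator, then $p_{n-2}(0)$ is real.
\end{enumerate}
\end{prop}

Applying Theorem \ref{main} to $P-\lambda/\sigma$ answers Problem \ref{prob} for all plants satisfying $(\mathrm H_0)$, and gives the following.

\begin{thm}\label{stab}
Let $L>0$ and $\tilde\lambda>\lambda>0$. Assume \eqref{cases} and $(\mathrm H_0)$.
\begin{enumerate}
\item[(a)] There are $f_j\in C[0,L]$ such that \eqref{plant} with $U_j=\int_0^Lf_ju\,dy$ is conjugated, by a Volterra transformation with a $C^n$ kernel, to $w_t+\sigma\tilde Pw+\lambda w=0$ with homogeneous boundary conditions, where $\tilde P$ is a target operator. The closed loop defines a $C_0$ semigroup on $L^2(\Omega)$, and $\|u(t)\|\lesssim e^{-\lambda t}\|u_0\|$.
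\item[(b)] Assume also $(\mathrm H_L)$. There are $G_j\in C[0,L]$ such that, for $\hat u_0\in L^2(\Omega)$ and $\hat u_0-u_0\in\cD$, the system \eqref{plant}, \eqref{observer} with $U_j=\int_0^Lf_j\hat u\,dy$ has a unique solution, and for $t\ge0$
\begin{align*}
\|u(t)\|+\|\hat u(t)\|&\lesssim e^{-\lambda t}\big(\|\hat u_0\|+\|\hat u_0-u_0\|_{H^n}\big),\\
\|\hat u(t)-u(t)\|_{H^s}&\lesssim e^{-\tilde\lambda t}\|\hat u_0-u_0\|_{H^s},\qquad s=0,n.
\end{align*}
\end{enumerate}
\end{thm}

The last two theorems concern real solutions of KdV. In all three stabilization theorems solutions are understood in the mild sense specified in the proofs.

\begin{thm}\label{moving}
For all $L,\lambda>0$, the kernel model \eqref{kernel} has a real solution $k\in C^3(\Delta)$. Moreover, there are $\varepsilon,C>0$ with the following property. Let $\ell:[0,\infty)\to(0,L]$ be any $C^1$ function. Consider \eqref{nkdv} on $0<x<\ell(t)$ with $u(0,t)=0$, and with $u(\ell(t),t)$ and $u_x(\ell(t),t)$ given by \eqref{UV} with $\ell(t)$ in place of $L$. If $\|u_0\|_{L^2(0,\ell(0))}\le\varepsilon$, there is a unique global solution, and
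\[
\|u(t)\|_{L^2(0,\ell(t))}\le Ce^{-\lambda t}\|u_0\|_{L^2(0,\ell(0))}.
\]
\end{thm}

The constants do not depend on $\ell$. In particular the endpoint may cross the critical lengths, or rest at one of them.

\begin{thm}\label{single}
Let $\lambda>0$. The model \eqref{kernel} has a real solution $k\in C^2(\Delta)\cap C^3(\Delta\cap\{x<L\})$ with $k(L,\cdot)=0$ if and only if $L\notin\mathcal N$. In that case there is $G_1\in C[0,L]$ such that \eqref{kdv} and its observer, with
\[
U=0,\qquad V=\int_0^Lk_x(L,y)\hat u\,dy,\qquad G_2=0,
\]
satisfy $\|u(t)\|+\|\hat u(t)\|\lesssim e^{-\lambda t}(\|u_0\|+\|\hat u_0\|)$ for all $u_0,\hat u_0\in L^2(\Omega)$.
\end{thm}

\section{Kernel models}\label{sec:kernel}
Put $\cL=P_x-\bar P_y$, where subscripts indicate the variable on which an operator acts, and let $\delta=\delta(x-y)$. We use the same letter for a kernel $q$ and its integral operator, and set $Q=I+q$. The linear problem behind Theorem \ref{main} is
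\begin{equation}\label{lin}
\cL(\delta+q)=0\ \text{ in }\mathcal D'(\Omega^2),\qquad |q(x,y)|\lesssim\min(x,y)^r.
\end{equation}
Its first part says that $PQ\chi=QP^*\chi$ for all $\chi\in C_c^\infty$. We solve \eqref{lin}, make the solution positive, and factor it.

\subsection{The linear problem}
The first step takes care of the singularity on the diagonal.

\begin{lem}\label{param}
Assume $(\mathrm H_0)$. There is $q_0\in\cC^\infty$ with $|q_0|\lesssim\min(x,y)^r$ such that $f=\cL(\delta+q_0)$ belongs to $C^\infty([0,L]^2)$ and $f(0,0)=0$.
\end{lem}

\begin{proof}
Let $e_j=(x-y)_+^j/j!$ for $j\ge0$ and $e_j=\delta^{(-j-1)}(x-y)$ for $j<0$. Then $\partial_xe_j=-\partial_ye_j=e_{j-1}$ and $(x-y)e_j=(j+1)e_{j+1}$. Expanding functions of $x$ in Taylor series about $y$, we let $\cL$ act on formal series $\sum a_l(y)e_l$. As $P$ has no term of order $n-1$,
\begin{equation}\label{transport}
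\cL\big(a(y)e_j\big)=n(-i)^na'(y)\,e_{j-n+1}+\big(\text{terms in }e_l,\ l\ge j-n+2\big).
\end{equation}
The distribution $\cL\delta$ is the kernel of $P-P^*$, so it contains only $e_l$ with $l\ge1-n$. Therefore the formal equation $\cL(\delta+\sum_{j\ge0}h_j(y)e_j)=0$ amounts to the recursion
\begin{equation}\label{rec}
n(-i)^nh_j'=-\Big[\text{coefficient of }e_{j-n+1}\text{ in }\cL\Big(\delta+\sum_{l<j}h_le_l\Big)\Big],\qquad j\ge0,
\end{equation}
in which the values $h_j(0)$ are free. For any choice of them, Borel's lemma gives $h\in C^\infty([0,L]^2)$ with $\partial_x^jh(y,y)=h_j(y)$ for all $j$. Then $\cL(\delta+h\one)=(\cL h)\one$. This function is smooth and vanishes to infinite order on the diagonal.

Say that $\sum a_le_l$ has degree at least $d$ if $a_l(y)=O(y^{d-l})$ for all $l<d$. A derivative lowers the degree by at most one, a smooth factor does not lower it, and the factor $x=y+(x-y)$ raises it by one. By $(\mathrm H_0)$, $\cL\delta$ has degree at least $2r-2-n$. Choose $h_j(0)=0$ for $j<2r-2$. If $j<2r-2$ and $\sum_{l<j}h_le_l$ has degree at least $2r-2$, the right side of \eqref{rec} is $O(y^{2r-3-j})$, and so $h_j=O(y^{2r-2-j})$. By induction, the Taylor series of $h$ at the origin starts at degree $2r-2$ or higher. The polynomial $(x-y)^{2r-2}$ contains the monomial $x^{r-1}y^{r-1}$. We can thus choose $h_{2r-2}(0)$ so that
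\begin{equation}\label{compat}
\partial_x^l\partial_y^jh(0,0)=0\qquad\text{for all }j,l<r.
\end{equation}
Define
\[
g_0(x,y)=\sum_{j<r}\frac{y^j}{j!}\,\partial_y^jh(x,0),\qquad q_0=h\one-g_0.
\]
For $y<x$ we have $q_0=O(y^r)$ by Taylor's formula. For $y>x$ we have $q_0=O(x^r)$ by \eqref{compat}. The function $f=(\cL h)\one-\cL g_0$ is smooth, and $f(0,0)=-\cL g_0(0,0)$ depends only on the Taylor polynomial of $h$ of degree $n$.

Since $n>2r-2$, the value $h_n(0)$ is still free. Increasing it by $\gamma$ adds $\gamma(x-y)^n/n!$ to that polynomial. This adds to the Taylor polynomial of $g_0$ the term $\gamma x^n/n!$ and monomials of degree $n$ divisible by $xy$. So $f(0,0)$ changes by $-(-i)^n\gamma$, and a suitable $\gamma$ makes it zero.
\end{proof}

To remove $f$ we need right inverses of $P-\nu$. For $\nu\in\mathbb C\setminus\{0\}$ let
\[
\rho=|\nu|^{1/n},\qquad \|v\|_\nu=\max_{0\le l\le n}\rho^{-l}\|v^{(l)}\|_\infty .
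\]

\begin{lem}\label{resolvent}
For $\nu_0$ large, there are operators $R(\nu):C[0,L]\to C^n[0,L]\cap H^n_r$, continuous on $\Pi=\{\Im\nu\ge0,\ |\nu|\ge\nu_0\}$ and holomorphic in its interior, such that
\begin{equation}\label{R1}
(P-\nu)R(\nu)=I,\qquad \|R(\nu)\varphi\|_\nu\lesssim\rho^{1-n}\|\varphi\|_\infty .
\end{equation}
If $\varphi\in C^n[0,L]$ vanishes near $L$, then $R'(\nu):=R(\nu)+\nu^{-1}$ satisfies
\begin{equation}\label{R2}
\|R'(\nu)\varphi\|_\nu\lesssim\rho^{-n}\big(|\varphi(0)|+\rho^{-1}\|\varphi\|_{C^n}\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\xi_j=\rho\,e^{i(\arg\nu+2\pi j)/n}$ for $0\le j<n$, with $\arg\nu\in[0,\pi]$. Then $\Im\xi_j\ge0$ for $j<r$ and $\Im\xi_j\le0$ for $j\ge r$. Hence all exponentials in
\[
K_\nu\varphi(x)=\sum_{j<r}\frac{i}{n\xi_j^{n-1}}\int_0^xe^{i\xi_j(x-z)}\varphi(z)\,dz-\sum_{j\ge r}\frac{i}{n\xi_j^{n-1}}\int_x^Le^{i\xi_j(x-z)}\varphi(z)\,dz
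\]
have modulus at most one. We have $(D^n-\nu)K_\nu=I$ and $\|K_\nu\varphi\|_\nu\lesssim\rho^{1-n}\|\varphi\|_\infty$. Let $E_\nu v$ be the combination of the functions $e^{i\xi_jx}$, $j<r$, that has the same first $r$ traces at $0$ as $v$. Inverting a Vandermonde matrix gives
\begin{equation}\label{E}
\|E_\nu v\|_\nu\lesssim\sum_{l<r}\rho^{-l}|v^{(l)}(0)|.
\end{equation}
Set $R_0=(I-E_\nu)K_\nu$ and $W=P-D^n$. Since $\|Wv\|_\infty\lesssim\rho^{n-2}\|v\|_\nu$, the operator $R_0W$ has norm $O(\rho^{-1})$ for $\|\cdot\|_\nu$. For $\nu_0$ large, $R=(I+R_0W)^{-1}R_0$ is therefore well defined on $\Pi$. It has the stated range and dependence on $\nu$, and satisfies \eqref{R1}.

Let $\varphi$ vanish near $L$. Then $K_\nu(D^n-\nu)\varphi-\varphi$ solves the homogeneous equation, and its form near $L$ shows that it involves only the exponentials with $j<r$. So $R_0(D^n-\nu)\varphi=\varphi-E_\nu\varphi$. It follows that $R(P-\nu)\varphi=\varphi-(I+R_0W)^{-1}E_\nu\varphi$, that is,
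\begin{equation}\label{Rid}
\nu R'\varphi=RP\varphi+(I+R_0W)^{-1}E_\nu\varphi .
\end{equation}
Now \eqref{R2} follows from \eqref{R1} and \eqref{E}.
\end{proof}

\begin{prop}\label{linear}
Under $(\mathrm H_0)$, problem \eqref{lin} has a solution $q\in\cC^n$ which is Hermitian, that is, $q(x,y)=\overline{q(y,x)}$.
\end{prop}

\begin{proof}
Take $q_0$ and $f$ from Lemma \ref{param}. Extend the coefficients of $P$ smoothly to $[0,L+1]$. Extend $f$ smoothly to $[0,L+1]^2$ so that it vanishes near the sides $x=L+1$ and $y=L+1$. We use Lemma \ref{resolvent} on the longer interval. For $\bar\nu\in\Pi$ put $S(\nu)\varphi=\overline{R(\bar\nu)\bar\varphi}$, a right inverse of $\bar P-\nu$, and $S'=S+\nu^{-1}$. Let $R^c(\nu)$ and $S^c(\nu)$ be the right inverses of $P-\nu$ and $\bar P-\nu$ given by zero Cauchy data at $0$. They are entire in $\nu$.

Let $\Gamma=\mathbb R\setminus(-\nu_0,\nu_0)$, and let $\gamma_\pm$ be the upper and lower semicircles from $-\nu_0$ to $\nu_0$. Define
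\[
g_1=\int_\Gamma R_xS_yf\,d\nu,\qquad
g_2=\int_{\gamma_+}R_xS^c_yf\,d\nu+\int_{\gamma_-}R^c_xS_yf\,d\nu-\int_{-\nu_0}^{\nu_0}R^c_xS^c_yf\,d\nu .
\]
Clearly $g_2\in C^n$. For $g_1$, write
\[
R_xS_y=R_x'S_y'-\nu^{-1}R'_x-\nu^{-1}S'_y+\nu^{-2}.
\]
By \eqref{R2}, the function $x\mapsto\partial_y^jS'_yf(x,y)$ has $C^n$ norm $O(\rho^{j-n})$. Its value at $x=0$ is $O(\rho^{j-n-1})$, because $f(0,0)=0$. A second use of \eqref{R2} gives
\begin{equation}\label{tensor}
|\partial_x^l\partial_y^jR'_xS'_yf|\lesssim\rho^{l+j-2n-1}\le|\nu|^{-1-1/n}\qquad(l+j\le n).
\end{equation}
So this term is integrable in $C^n$, as is $\nu^{-2}f$. The term $\nu^{-1}R'_xf$ is $O(|\nu|^{-1-1/n})$ in $C^{n-1}$ throughout $\Pi$. By Cauchy's theorem, its integral over $\Gamma$ is minus its integral over $\gamma_+$, which lies in $C^n$. The term $\nu^{-1}S'_yf$ is treated in the same way with $\gamma_-$. Thus the integral defining $g_1$ converges in $C^{n-1}$, and $g_1\in C^n$. Both $g_1$ and $g_2$ inherit $r$ vanishing traces on $x=0$ and on $y=0$, so they are $O(\min(x,y)^r)$.

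Next, $\cL R_xS_yf=S_yf-R_xf$, and the same identity holds with $R^c$ or $S^c$ in place of $R$ or $S$. The contributions of the entire functions cancel, and we get, in the sense of distributions,
\[
\cL(g_1+g_2)=\int_{\Gamma\cup\gamma_-}S_yf\,d\nu-\int_{\Gamma\cup\gamma_+}R_xf\,d\nu ,
\]
with principal values at infinity. For a test function $\chi$ on the open square and $\nu\in\Pi$,
\[
\ip{R_xf}{\chi}=-\nu^{-1}\ip f\chi+\nu^{-1}\ip{R_xf}{P_x^*\chi}=-\nu^{-1}\ip f\chi+O(|\nu|^{-2}).
\]
Closing the contour in the upper half plane, we find that the second integral is $i\pi f$. In the same way the first is $-i\pi f$. Hence $q_0+(g_1+g_2)/(2\pi i)$, restricted to $[0,L]^2$, solves \eqref{lin}. Problem \eqref{lin} is invariant under $q(x,y)\mapsto\overline{q(y,x)}$, so the Hermitian part of this kernel solves it too.
\end{proof}

\subsection{Positivity}
Let $\mathcal E$ be the set of all $\varphi\in H^n_r$ such that $P\varphi=\mu\varphi$ for some real $\mu\ge1$. No condition is imposed at $L$.

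\begin{lem}\label{dense}
The span of $\mathcal E$ is dense in $L^2(\Omega)$.
\end{lem}

\begin{proof}
Let $\chi\perp\mathcal E$. Let $v(\nu)\in H^n$ solve $(P^*-\nu)v=\chi$ with zero Cauchy data at $L$. It is entire in $\nu$, and Gronwall's inequality gives $\|v(\nu)\|\lesssim e^{C\rho}$. If $\varphi\in\mathcal E$ belongs to $\mu$, Green's formula gives, with $v=v(\mu)$,
\[
0=\ip\varphi\chi=\sum_{j+l\le n-1}b_{jl}\,\varphi^{(j)}(0)\,\overline{v^{(l)}(0)},\qquad\text{where }b_{jl}\ne0\text{ for }j+l=n-1.
\]
The values $\varphi^{(r)}(0),\dots,\varphi^{(n-1)}(0)$ are arbitrary. Hence $v(\mu)\in H^n_m$ for $\mu\ge1$, and by analyticity $v(\nu)\in H^n_m$ for every $\nu$.

For $\psi\in C[0,L]$ and $\nu\in\Pi$, Green's formula applied to $R(\nu)\psi\in H^n_r$ and $v(\bar\nu)$ has no boundary terms. Thus
\[
\ip\psi{v(\bar\nu)}=\ip{R(\nu)\psi}\chi=O(\rho^{1-n}).
\]
The left side is an entire function of $\nu$ of order less than one, bounded in the closed upper half plane. By the Phragm\'en-Lindel\"of principle it is bounded in the lower half plane too. It is therefore constant, and the constant is zero. So $v=0$ and $\chi=0$.
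\end{proof}

\begin{prop}\label{positive}
Under $(\mathrm H_0)$, problem \eqref{lin} has a Hermitian solution $q\in\cC^n$ such that $Q\ge\frac12I$ and, if $n$ is even,
\begin{equation}\label{PQ}
\ip{PQ\chi}\chi\ge0\qquad\text{for all }\chi\in C_c^\infty .
\end{equation}
If $\bar P=(-1)^nP$, then $q$ can be chosen real.
\end{prop}

\begin{proof}
Start with $q$ from Proposition \ref{linear}. Choose $\varphi_1,\varphi_2,\ldots\in\mathcal E$ with dense span, where $P\varphi_j=\mu_j\varphi_j$. Since the $\mu_j$ are real,
\begin{equation}\label{qN}
q_N(x,y)=q(x,y)+N\sum_{j\le N}\varphi_j(x)\overline{\varphi_j(y)}
\end{equation}
is again a Hermitian solution of \eqref{lin}. Put $Q_N=I+q_N$. Suppose that for infinitely many $N$ there is a unit vector $\chi_N$ with $\ip{Q_N\chi_N}{\chi_N}<\frac12$. Then $\ip{\chi_N}{\varphi_j}\to0$ for each $j$, so $\chi_N\to0$ weakly. As $q$ is compact, $\ip{Q_N\chi_N}{\chi_N}\ge\ip{Q\chi_N}{\chi_N}\to1$, a contradiction.

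Let $n=2m$ and $\chi\in C_c^\infty$. The number $\ip{PQ_N\chi}\chi$ is real by \eqref{lin}. We integrate by parts $m$ times and use that $q$ maps $H^{m-1}$ into $H^m$. This gives
\[
\ip{PQ_N\chi}\chi=\|\chi^{(m)}\|^2+O\big(\|\chi\|_{H^m}\|\chi\|_{H^{m-1}}\big)+N\sum_{j\le N}\mu_j|\ip\chi{\varphi_j}|^2,
\]
with a constant independent of $N$. Suppose this is negative for infinitely many $N$, at functions $\chi_N$ with $\|\chi_N^{(m)}\|=1$. As before, $\chi_N\to0$ weakly in $H_0^m$, hence strongly in $H^{m-1}$. The right side then has lower limit at least one, a contradiction. So $q_N$ has both properties for all large $N$.

If $\bar P=(-1)^nP$, complex conjugation of the kernel preserves \eqref{lin} and both inequalities, and we take $\Re q_N$.
\end{proof}

\subsection{Factorization}
The next proposition, combined with Proposition \ref{positive}, proves Theorem \ref{main}.

\begin{prop}\label{factor}
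Let $q\in\cC^n$ be a Hermitian solution of \eqref{lin} with $Q\ge\alpha I$ for some $\alpha>0$. Then the equation
\begin{equation}\label{GL}
k(x,y)+\int_0^xk(x,z)q(z,y)\,dz=q(x,y),\qquad 0\le y<x\le L,
\end{equation}
has a unique solution. It belongs to $C^n(\Delta)$, is $O(y^r)$, and is real if $q$ is real. Identity \eqref{inter} holds with a formally self-adjoint $\tilde P$. If $n$ is odd, or if $n$ is even and \eqref{PQ} holds, then $\tilde P$ is a target operator.
\end{prop}

\begin{proof}
\emph{Step 1: solvability and regularity.} Consider \eqref{GL} with a general right side $F\in C(\Delta)$. For fixed $x$, the operator on the left is the complex conjugate of the compression of $Q$ to $L^2(0,x)$, so it is at least $\alpha I$. Hence there is a unique solution. Inserting its $L^2$ bound in the equation gives
\begin{equation}\label{sup}
\sup_y|k(x,y)|\lesssim\sup_y|F(x,y)|.
\end{equation}
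The equation also shows that $k(x,\cdot)$ is continuous, uniformly in $x$. For $x'>x$, the difference $k(x',\cdot)-k(x,\cdot)$ solves the equation on $(0,x)$ with right side
\[
F(x',y)-F(x,y)-\int_x^{x'}k(x',z)q(z,y)\,dz.
\]
So $k\in C(\Delta)$ by \eqref{sup}.

We claim that $F\in C^l(\Delta)$ and $q\in\cC^l$ imply $k\in C^l(\Delta)$. Assume this for $l-1$, so that $k\in C^{l-1}$. Dividing the last display by $x'-x$, we see that $k_x$ exists and solves the equation with right side $F_x(x,y)-k(x,x)q(x,y)$. This is in $C^{l-1}$, hence so is $k_x$. Splitting the integral in \eqref{GL} at $z=y$ and differentiating in $y$ shows that $k_y\in C^{l-1}$. The claim follows. For $F=q$ we obtain $k\in C^n(\Delta)$. Since $|q(z,y)|\lesssim y^r$ on the whole square, \eqref{GL} gives $|k|\lesssim y^r$.

\emph{Step 2: the factorization.} Let $T=I-\Upsilon_k$. Equation \eqref{GL} says that $TQ=I+M$, where the kernel of $M$ is supported in $\{y\ge x\}$. The operator $TQT^*-I$ has a bounded kernel with the same support, and it is self-adjoint. Hence it vanishes:
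\begin{equation}\label{chol}
TQ=(T^*)^{-1}.
\end{equation}
Note that $M$ is compact on $L^2$ and maps $H^j$ into $H^{j+1}$ for $j<n$.

\emph{Step 3: an identity with a remainder.} Let $u\in H^n_m$ and integrate by parts in $\Upsilon_kPu$. Each boundary term at $y=0$ contains a product $\partial_y^lk(x,0)\,u^{(j)}(0)$ with $l+j\le n-1$. Then $l<r$ or $j<m$, so the term vanishes. Consequently $TPu$, and likewise each $D^lTu$ with $l\le n$, is the sum of a differential expression in $u$ and a Volterra integral of $u$ with a continuous kernel. In these expressions the leading terms are $D^nu$ and $D^lu$. The coefficient of $D^ju$, $j<n$, involves at most $n-1-j$ derivatives of $k$. Solving a triangular system, we find a unique $\tilde P=D^n+\sum_{j<n}\tilde p_jD^j$, with $\tilde p_j\in C^{j+1}$, such that
\begin{equation}\label{rem}
TPu=(\tilde P+Z)Tu\qquad(u\in H^n_m),
\end{equation}
where $Z$ is a Volterra operator with a continuous kernel. The first two equations of the system are
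\begin{equation}\label{top}
\tilde p_{n-1}=0,\qquad \tilde p_{n-2}=p_{n-2}-n\frac d{dx}k(x,x).
\end{equation}

\emph{Step 4: the remainder vanishes.} Let $\chi\in C_c^\infty$ and $\psi=(T^*)^{-1}\chi=\chi+M\chi$. Then $\psi\in H^n$, and $\psi$ vanishes near $L$. Since $Q\chi\in H^n_r$ and $\psi=TQ\chi$, we get from \eqref{rem}, \eqref{lin} and \eqref{chol}
\[
(\tilde P+Z)\psi=TPQ\chi=TQP^*\chi=(T^*)^{-1}P^*\chi .
\]
On the other hand, for $u\in C_c^\infty$ the function $Tu$ vanishes near $0$. Integration by parts therefore produces no boundary terms in
\[
\ip u{P^*\chi}=\ip{TPu}\psi=\ip{(\tilde P+Z)Tu}\psi=\ip{Tu}{(\tilde P^*+Z^*)\psi}.
\]
This means that
\begin{equation}\label{adj}
(\tilde P^*+Z^*)\psi=(T^*)^{-1}P^*\chi .
\end{equation}
Subtracting the two identities, we obtain
\begin{equation}\label{local}
(\tilde P-\tilde P^*)\psi=(Z^*-Z)\psi .
\end{equation}
Suppose that $\tilde P-\tilde P^*=b(x)D^l+\cdots$ with $l\ge0$ and $b\not\equiv0$. Take $\chi=\zeta(x)e^{isx}$ with $\zeta\in C_c^\infty$ and $b\zeta\not\equiv0$, and let $s\to\infty$. By the mapping properties of $M$, the left side of \eqref{local} is $s^l(b\zeta e^{isx}+o(1))$ in $L^2$. The right side tends to zero by compactness. This is absurd, so $\tilde P=\tilde P^*$. The functions $\psi$ are dense in $L^2$, so \eqref{local} now gives $Z=Z^*$. The kernels of $Z$ and $Z^*$ are supported in opposite triangles, and hence $Z=0$. This proves \eqref{inter}.

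\emph{Step 5: the sign.} Let $n=2m$ and assume \eqref{PQ}. The functions $\psi$ of Step 4 lie in $H^n\cap H^m_0$, and
\[
\ip{\tilde P\psi}\psi=\ip{TPQ\chi}{(T^*)^{-1}\chi}=\ip{PQ\chi}\chi\ge0.
\]
Let $w\in H^n\cap H_0^m$. Since $k=O(y^m)$, the function $T^*w(y)=w(y)-\int_y^L\overline{k(x,y)}w(x)\,dx$ lies in $H^m_0$. Approximate it in $H^m$ by $\chi_j\in C_c^\infty$. Then $\psi_j=TQ\chi_j\to w$ in $H^m$. The form $\ip{\tilde Pw}w$ on $H^n\cap H^m_0$ is continuous for the $H^m$ norm, so $\ip{\tilde Pw}w\ge0$.
\end{proof}

\subsection{Sharpness}
We shall use the following observation. If the sum of a differential operator and a Volterra operator with a continuous kernel annihilates $C_c^\infty$, then both are zero. Indeed, the kernel must vanish off the diagonal.

\begin{proof}[Proof of Proposition \ref{sharp}]
In each of the three cases, the identity holds for all $u\in H^n$ with $d$ vanishing traces at $0$, where $d=n-2$, $m-1$ and $m$, respectively. Integrate by parts as in Step 3 above. By the observation, the boundary terms at $y=0$ must vanish on their own. The coefficients of $u^{(n-1)}(0),\dots,u^{(d)}(0)$ give, one after another,
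\begin{equation}\label{forced}
\partial_y^jk(x,0)=0\qquad(j<n-d).
\end{equation}
In case (c) this makes $\frac d{dx}k(x,x)$ vanish at $0$, as $r\ge2$. By \eqref{top}, $p_{n-2}(0)=\tilde p_{n-2}(0)$, which is real.

(a) This extends the corner mismatch noted in \cite{OB}. The kernel $\delta-k\one$ of $T$ is annihilated by $P_x-P^t_y+\gamma$, where $P^t$ is the transpose. Formula \eqref{transport} holds for this operator, and $(P_x-P_y^t)\delta=0$. Put $h_j(y)=\partial_x^jk(y,y)$. By \eqref{forced}, $h_j(0)=0$. The terms supported on the diagonal give successively $h_j=0$ for $j<n-2$, and then $n(-i)^nh_{n-2}'=\gamma$. But $h_{n-2}'(0)=\partial_x^{n-2}(k_x+k_y)(0,0)=0$ by \eqref{forced}.

(b) Suppose $\tilde P$ exists. By \eqref{forced}, $k$ and the kernel of $T^{-1}-I$ are $O(y^{r+1})$. Thus $Q=(T^*T)^{-1}=I+q$ with $q\in\cC^n$ and $|q|\lesssim\min(x,y)^{r+1}$. The computation leading to \eqref{adj}, with $Z=0$, gives $TPQ\chi=\tilde P(T^*)^{-1}\chi=(T^*)^{-1}P^*\chi$ for $\chi\in C_c^\infty$. So $\cL(\delta+q)=0$, where now $\cL\delta=2i\delta$.

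Let $h_j(y)$ be the jump of $\partial_x^jq$ across the diagonal. Let $h$ be the difference of the Taylor polynomials of degree $n-1$ at the origin of the two pieces of $q$. Then $h$ contains no monomial $x^ly^j$ with $l,j\le r$. Let $d\le n-2$ and suppose $h_j\equiv0$ for $j<d$. The part of $h$ of degree $d$ is then $h_d(0)(x-y)^d/d!$, which forces $h_d(0)=0$. By \eqref{transport}, $h_d'=0$ if $d<n-2$, while $h_{n-2}'$ is a nonzero constant. By induction,
\[
h=a\,y(x-y)^{n-2}+b\,(x-y)^{n-1},\qquad a\ne0.
\]
The coefficient of $x^{n-1-j}y^j$ in $h$ vanishes only if $b=aj/(n-1)$. It must vanish for both $j=r-1$ and $j=r$, which is impossible.
\end{proof}

\section{Linearized models}
In this section we prove Theorem \ref{stab}.

\subsection{Wellposedness}
\begin{lem}\label{gen}
Assume \eqref{cases} and let $\tilde P$ be a target operator. Then $B=-\sigma\tilde P$, with domain $\cD$, generates a contraction semigroup on $L^2(\Omega)$. Its graph norm is equivalent to the $H^n$ norm.
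\end{lem}

\begin{proof}
Let $w\in\cD$. If $n$ is even, $\Re\ip{Bw}w=-(\Re\sigma)\ip{\tilde Pw}w\le0$. If $n$ is odd, only $D^n$ contributes boundary terms, and
\[
2\Im\ip{\tilde Pw}w=|w^{(m)}(0)|^2-|w^{(m)}(L)|^2 .
\]
So $2\Re\ip{Bw}w$ equals $-|w^{(m)}(0)|^2$ for $\sigma=-i$ and $-|w^{(m)}(L)|^2$ for $\sigma=i$. Thus $B$ is dissipative and $I-B$ is injective. The equation $(I-B)w=\varphi$ is an ordinary differential equation of order $n$ with $n$ boundary conditions. Injectivity therefore makes $I-B:\cD\to L^2$ an isomorphism, and the Lumer-Phillips theorem applies.
\end{proof}

\emph{The controller.} Apply Theorem \ref{main} to $P-\lambda/\sigma$, which still satisfies $(\mathrm H_0)$. With $T=I-\Upsilon_k$ we get
\[
T\sigma Pu=(\sigma\tilde P+\lambda)Tu\qquad\text{for }u\in H^n_{n_0}\subset H^n_m .
\]
The conditions $(Tu)^{(j)}(L)=0$, $j<n_1$, form a triangular system with unit diagonal for the traces $u^{(j)}(L)$. They are equivalent to $u^{(j)}(L)=\int_0^Lf_ju\,dy$, where $f_j$ is a linear combination of the functions $\partial_x^lk(L,\cdot)$, $l\le j$. Let $A_F$ be the operator $-\sigma P$ on the functions in $H^n_{n_0}$ satisfying these conditions. Then
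\begin{equation}\label{AF}
A_F=T^{-1}(B-\lambda)T,
\end{equation}
so $A_F$ generates a $C_0$ semigroup.

\emph{The observer.} Let $J\varphi(x)=\varphi(L-x)$. The operator $P^\sharp=(-1)^nJ(P-\tilde\lambda/\sigma)^*J$ has the form \eqref{P}, and it satisfies $(\mathrm H_0)$ because $P$ satisfies $(\mathrm H_L)$. Theorem \ref{main} provides $k^\sharp$ and $\tilde P^\sharp$. Put
\[
p(x,y)=\overline{k^\sharp(L-y,L-x)},\qquad \Theta=I-\Upsilon_p=\big(J(I-\Upsilon_{k^\sharp})J\big)^*,\qquad \hat P=(-1)^nJ\tilde P^\sharp J .
\]
Then $\hat P$ is a target operator. Since $p=O((L-x)^r)$ and $n_1\le r$, the map $\Theta$ is an isomorphism of $\cD$. Taking adjoints in \eqref{inter} gives $\sigma P\Theta w=\Theta(\sigma\hat P+\tilde\lambda)w$ for $w\in C_c^\infty$.

For general $w\in H^n$, integration by parts writes the difference of the two sides as a differential operator, plus a Volterra operator, plus a combination of the traces $w^{(j)}(0)$ with continuous coefficients. The first two vanish by the observation in Section 2.4. For $w\in\cD$, the traces of $w$ at $0$ are linear combinations of the values $(\Theta w)^{(j)}(0)$, $n_0\le j<n$. So there are $G_j\in C[0,L]$ with
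\[
\sigma P\Theta w-\Theta(\sigma\hat P+\tilde\lambda)w=\sum_{j=n_0}^{n-1}G_j\,(\Theta w)^{(j)}(0)\qquad(w\in\cD).
\]
With these gains, the generator of the error equation \eqref{error} is $\Theta(\hat B-\tilde\lambda)\Theta^{-1}$, where $\hat B=-\sigma\hat P$ has domain $\cD$.

\emph{The closed loop.} For $\tilde u_0=\hat u_0-u_0\in\cD$, the error equation has the unique solution
\begin{equation}\label{errsol}
\tilde u(t)=e^{-\tilde\lambda t}\,\Theta e^{t\hat B}\Theta^{-1}\tilde u_0\quad\text{in }C([0,\infty);\cD)\cap C^1([0,\infty);L^2).
\end{equation}
The observer then has the unique mild solution
\begin{equation}\label{obssol}
\hat u(t)=e^{tA_F}\hat u_0+\sum_{j=n_0}^{n-1}\int_0^te^{(t-s)A_F}G_j\,\partial_x^j\tilde u(0,s)\,ds .
\end{equation}
A solution of the closed loop means such a pair, together with $u=\hat u-\tilde u$. Approximating $\hat u$ by classical solutions shows that $u\in C([0,\infty);L^2)$ solves \eqref{plant} in the transposition sense, with the continuous inputs $U_j=\int_0^Lf_j\hat u\,dy$.

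\subsection{Stabilization}
By \eqref{AF} and Lemma \ref{gen}, $\|e^{tA_F}\|\le\|T^{-1}\|\,\|T\|\,e^{-\lambda t}$. This completes part (a). The semigroup $e^{t\hat B}$ is contractive both on $L^2$ and in the graph norm, so \eqref{errsol} gives the two error estimates of part (b). In particular, $|\partial_x^j\tilde u(0,s)|\lesssim e^{-\tilde\lambda s}\|\tilde u_0\|_{H^n}$ for $j<n$. Inserting this in \eqref{obssol}, we obtain
\[
\|\hat u(t)\|\lesssim e^{-\lambda t}\Big(\|\hat u_0\|+\|\tilde u_0\|_{H^n}\int_0^te^{(\lambda-\tilde\lambda)s}\,ds\Big).
\]
The integral is bounded because $\tilde\lambda>\lambda$. Since $u=\hat u-\tilde u$, Theorem \ref{stab} follows. \qed

\section{Nonlinear model with a moving endpoint}
We now prove Theorem \ref{moving}.

\emph{The kernel model.} Apply Theorem \ref{main} to $P=D^3-D-i\lambda=i(\partial_x^3+\partial_x-\lambda)$, for which $\bar P=-P$. We obtain a real $k\in C^3(\Delta)$ with $k(x,0)=k_y(x,0)=0$, and functions $c,d$ such that
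\begin{equation}\label{kdvinter}
T(u'''+u')=(\partial_x^3+c\,\partial_x+d+\lambda)Tu\qquad(u\in H^3,\ u(0)=0).
\end{equation}
Integrate by parts and compare the coefficients of $u'$, the coefficients of $u$, and the integral terms. This shows that \eqref{kdvinter} is equivalent to
\[
c=1+3\frac d{dx}k(x,x),\qquad d+\lambda=3\frac d{dx}\Big[k_x(x,x)+\tfrac12k(x,x)^2\Big],
\]
\[
k_{xxx}+k_{yyy}+ck_x+k_y+(d+\lambda)k=0 .
\]
So $c$ and $d$ are real, and the symmetry of $\tilde P$ means that $d=c'/2$. The second relation then reads $\lambda=\frac32\frac d{dx}\big[(k_x-k_y+k^2)(x,x)\big]$. The bracket vanishes at $x=0$, and \eqref{kernel} follows.

\emph{Local solutions.} The operator $T$ acts on each $L^2(0,\ell)$, and the norms of $T^{\pm1}$ there are at most their norms on $L^2(0,L)$. It commutes with $\partial_t$, since it does not involve $\ell$. Hence $w=Tu$ transforms the closed loop into
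\begin{equation}\label{wnl}
w_t+w_{xxx}+cw_x+\big(\tfrac12c'+\lambda\big)w=-T(uu_x),\qquad w(0,t)=w(\ell,t)=w_x(\ell,t)=0,
\end{equation}
where $u=T^{-1}w$. Put $z(\xi,s)=w(\ell\xi,t)$, with $ds=\ell^{-3}dt$. Then \eqref{wnl} takes the form
\begin{equation}\label{z}
z_s+z_\xi+z_{\xi\xi\xi}=F,\qquad z(0,s)=z(1,s)=z_\xi(1,s)=0,
\end{equation}
with $F=az_\xi+bz+\mathcal B_s(z,z)$. On bounded intervals of $t$, the functions $a$ and $b$ are bounded, and the bilinear term satisfies $\|\mathcal B_s(z_1,z_2)\|_{L^2}\lesssim\|z_1\|_\infty\|z_2\|_{H^1}$.

We use the following linear estimate \cite{Ros}. For $s_0\le1$, $z(0)\in L^2$ and $F\in L^1(0,s_0;L^2)$, the mild solution of \eqref{z} lies in $X=C([0,s_0];L^2)\cap L^2(0,s_0;H^1_0)$, and
\[
\|z\|_X+\|z_\xi(0,\cdot)\|_{L^2}\lesssim\|z(0)\|_{L^2}+\|F\|_{L^1L^2}.
\]
By density it satisfies the usual energy identity. A solution of the closed loop means $u=T^{-1}w$, where $z$ is, locally in time, a mild solution in $X$. Since $\|z\|_\infty^2\lesssim\|z\|_{L^2}\|z\|_{H^1}$, we have
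\[
\|az_\xi+bz\|_{L^1L^2}\lesssim s_0^{1/2}\|z\|_X,\qquad \|\mathcal B_s(z_1,z_2)\|_{L^1L^2}\lesssim s_0^{1/4}\|z_1\|_X\|z_2\|_X .
\]
The contraction principle gives a unique local solution, which continues as long as its $L^2$ norm stays bounded.

\emph{Decay.} In the original variables, with norms taken in $L^2(0,\ell(t))$, the energy identity is
\[
\frac d{dt}\|w\|^2=-2\lambda\|w\|^2-w_x(0,t)^2-2\ip{uu_x}{T^*Tu}.
\]
It does not contain $\ell'$, because $w(\ell,t)=0$. On $L^2(0,\ell)$ we have $T^*T=I+Y$, where $Y$ has the symmetric kernel given for $y\le x$ by
\[
-k(x,y)+\int_x^\ell k(\eta,x)k(\eta,y)\,d\eta .
\]
This kernel is bounded and Lipschitz on the square, uniformly in $\ell$. Thus $\|Yu\|_{W^{1,\infty}}\lesssim\|u\|$. The feedback law gives $|u(\ell)|\lesssim\|u\|$. Therefore
\[
|\ip{uu_x}{T^*Tu}|=\Big|\tfrac13u(\ell)^3+\tfrac12u(\ell)^2(Yu)(\ell)-\tfrac12\int_0^\ell u^2(Yu)_x\,dx\Big|\le C_0\|w\|^3,
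\]
with $C_0$ independent of $\ell$. So $\frac d{dt}\|w\|^2\le-2\lambda\|w\|^2+2C_0\|w\|^3$. If $\|w(0)\|\le\lambda/(2C_0)$, comparison with the Bernoulli equation yields $\|w(t)\|\le2e^{-\lambda t}\|w(0)\|$. The solution is then global, and Theorem \ref{moving} follows. \qed

\section{Algorithm}
Although the kernel model is nonlinear, the design uses only linear operations. They are applied to $P-\lambda/\sigma$ in place of $P$.
\begin{description}
\item[(Step 1)] Find a Hermitian solution $q$ of \eqref{lin}. Lemma \ref{param} and Proposition \ref{linear} construct one.
\item[(Step 2)] Add the finite rank term \eqref{qN}, with $N$ large. Each $\varphi_j$ solves an initial value problem for an ordinary differential equation.
\item[(Step 3)] Solve \eqref{GL}. By \eqref{chol}, this is the Cholesky factorization $Q=T^{-1}(T^{-1})^*$.
\item[(Step 4)] Read the controllers from $(Tu)^{(j)}(L)=0$. Repeat the steps for $P^\sharp$ to get the observer gains.
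\end{description}

For self-adjoint parabolic plants the kernel has a closed form. Consider the linearized Kuramoto-Sivashinsky equation
\[
u_t+u_{xxxx}+(a(x)u_x)_x=0,\qquad u(0,t)=u_x(0,t)=0,
\]
with smooth real $a$, and with inputs $u(L,t)$ and $u_x(L,t)$. The operator $\partial_x^4+\partial_xa\,\partial_x-\lambda$ is formally self-adjoint, so $q=0$ serves in Step 1. Let $\Phi=(\varphi_1,\dots,\varphi_N)^{\top}$ collect the functions of Step 2, chosen real. They solve
\[
\varphi_j''''+(a\varphi_j')'=(\lambda+\mu_j)\varphi_j,\qquad\varphi_j(0)=\varphi_j'(0)=0.
\]
Substitution in \eqref{GL} gives
\[
k(x,y)=\Phi(x)^{\top}\Big(\frac1NI+\int_0^x\Phi(z)\Phi(z)^{\top}dz\Big)^{-1}\Phi(y).
\]
For all large $N$ this smooth kernel produces the decay rate $\lambda$. In order two, kernels of this form are those of the double commutation method \cite{GT}.

\section{Output feedback with one controller and one measurement}
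We prove Theorem \ref{single}. Here $P=i(\partial_x^3+\partial_x-\lambda)$, so that \eqref{lin} reads
\begin{equation}\label{lyap}
q_{xxx}+q_{yyy}+q_x+q_y-2\lambda q=2\lambda\delta,\qquad|q|\lesssim\min(x,y)^2.
\end{equation}
Let $A=-\partial_x^3-\partial_x$ with domain $\cD=\{\chi\in H^3:\chi(0)=\chi(L)=\chi'(L)=0\}$. We use two facts from \cite[Proposition 3.3 and Lemma 3.5]{Ros}. If $L\notin\mathcal N$, then $z(t)=e^{tA}\chi$ satisfies
\begin{equation}\label{obs}
\|\chi\|^2\lesssim\int_0^1|z_x(0,t)|^2\,dt .
\end{equation}
If $L\in\mathcal N$, then $\partial_x^3+\partial_x$ has an eigenfunction $\varphi$, with a purely imaginary eigenvalue, such that $\varphi$ and $\varphi'$ vanish at both ends.

\emph{Step 1: a solution of \eqref{lyap} that vanishes on $x=L$ and on $y=L$.} The kernel $q_0$ of Lemma \ref{param} is continuous here, since \eqref{rec} gives $h_0=0$. Let $\zeta$ be smooth, zero near $0$, with $\zeta(L)=1$. Replace $q_0$ by
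\[
q_0(x,y)-\zeta(x)q_0(L,y)-\zeta(y)q_0(x,L)+\zeta(x)\zeta(y)q_0(L,L).
\]
The new $q_0$ keeps all the properties in Lemma \ref{param} and vanishes on the two far sides.

Let $R(\nu)$ now be the inverse of $P-\nu$ with the conditions $v(0)=v'(0)=v(L)=0$. For such $v$ we have $\Im\ip{Pv}v\le-\lambda\|v\|^2$. So $R(\nu)$ exists and is holomorphic on a neighborhood of $\{\Im\nu\ge0\}$. For large $\nu$ it is given by the construction of Lemma \ref{resolvent}, if $E_\nu v$ is redefined as the combination of
\[
e^{i\xi_0x},\qquad e^{i\xi_1x},\qquad e^{i\xi_2(x-L)}
\]
that matches $v(0)$, $v'(0)$ and $v(L)$. Indeed, $\Im\xi_2\le-\frac{\sqrt3}2\rho$, so the linear system for the three coefficients is block triangular up to exponentially small entries. Hence \eqref{E} holds with $|v(L)|$ added on the right. On each $[0,L']$ with $L'<L$, the part of $E_\nu v$ proportional to $v(L)$ is exponentially small together with its derivatives. Identity \eqref{Rid} now holds for every $\varphi\in C^3$, and $(I+R_0W)^{-1}=I+O(\rho^{-1})$. Consequently, for all $\varphi\in C^3[0,L]$, estimate \eqref{R2} holds with $|\varphi(0)|+|\varphi(L)|$ in place of $|\varphi(0)|$. It holds unchanged if the norm on its left is taken over $[0,L']$.

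Put $g=(2\pi i)^{-1}\int_{\mathbb R}R_xS_yf\,d\nu$ and repeat the proof of Proposition \ref{linear}. Estimate \eqref{tensor} holds on each $[0,L']^2$. On the whole square it holds with $\rho^{l+j-6}$ on the right, which is integrable for $l+j\le2$. So $g\in C^2([0,L]^2)\cap C^3([0,L)^2)$, it satisfies the three boundary conditions in each variable, and $\cL g=-f$. Let $q$ be the real symmetric part of $q_0+g$. It solves \eqref{lyap} and vanishes on the boundary of the square. It is continuous, of class $\cC^2$, and of class $\cC^3$ on each $[0,L']^2$.

\emph{Step 2: $Q$ is a Gramian.} For real $\chi\in L^2$, the function $v=q\chi$ lies in $H^2$, with $\|v\|_{H^2}\lesssim\|\chi\|$ and $v(0)=v'(0)=v(L)=0$. For real $\chi\in\cD$, two integrations by parts give
\[
\ip{q\chi}{(A-\lambda)\chi}=-\ip{v''+v}{\chi'}-\lambda\ip v\chi .
\]
The right side is continuous on $H^1_0$, and by \eqref{lyap} it equals $\lambda\|\chi\|^2$ for $\chi\in C_c^\infty$. Hence $\ip{q\chi}{(A-\lambda)\chi}=\lambda\|\chi\|^2$ on $\cD$. For $z=e^{tA}\chi$ we also have $\frac d{dt}\|z\|^2=-z_x(0,t)^2$. Together these give
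\[
\frac d{dt}\Big(e^{-2\lambda t}\ip{Qz}z\Big)=-e^{-2\lambda t}z_x(0,t)^2,\qquad\text{so}\qquad
\ip{Q\chi}\chi=\int_0^\infty e^{-2\lambda t}z_x(0,t)^2\,dt .
\]
Let $L\notin\mathcal N$. By \eqref{obs}, $Q\ge\alpha I$ for some $\alpha>0$. Step 1 of the proof of Proposition \ref{factor} gives a real solution $k\in C^2(\Delta)$ of \eqref{GL}. It satisfies $k(L,\cdot)=0$, because $q(L,\cdot)=0$. Proposition \ref{factor}, applied on each $[0,L']$, and the computation in Section 4 show that $k$ is $C^3$ and solves \eqref{kernel} for $x<L$.

\emph{Step 3: state feedback and necessity.} Let $k$ be any kernel with the properties in the theorem. Then $c\in C^1[0,L]$, and \eqref{kdvinter} holds on each $[0,L']$ with $d=c'/2$. Since $T$ is an isomorphism of $L^2$ and of $H^2$, this identity shows, for $u(0)=0$, that $u\in H^3$ if and only if $Tu\in H^3$. Let $A_F=-\partial_x^3-\partial_x$ with the conditions
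\[
u(0)=u(L)=0,\qquad u'(L)=\int_0^Lk_x(L,y)u(y)\,dy.
\]
Then $T$ conjugates $A_F$ to the generator of \eqref{target}, so $\|e^{tA_F}\|\lesssim e^{-\lambda t}$. If $L\in\mathcal N$, then $|\ip{u(t)}\varphi|$ is constant along every solution with $U=0$, whatever $V$ is. This contradicts the decay, so no such kernel exists at a critical length.

\emph{Step 4: the observer.} Let $L\notin\mathcal N$ and $\lambda<\mu<\tilde\lambda$. Let $\tilde k$ and $\tilde A_F$ correspond to $\tilde\lambda$. Integration by parts gives
\[
\tilde A_F^*z=z'''+z'+z'(L)\,\tilde k_x(L,\cdot)\qquad\text{on }\{z\in H^3:z(0)=z'(0)=z(L)=0\}.
\]
Hence $J\tilde A_F^*J$ is the generator of the error equation \eqref{error} with $G_1(x)=-\tilde k_x(L,L-x)$ and $G_2=0$. In particular, $\|\tilde u(t)\|\lesssim e^{-\tilde\lambda t}\|\tilde u_0\|$. For $\tilde u_0\in\cD$,
\[
\frac d{dt}\|\tilde u\|^2=-\tilde u_x(0,t)^2+2\tilde u_x(0,t)\ip{G_1}{\tilde u}\le-\tfrac12\tilde u_x(0,t)^2+2\|G_1\|^2\|\tilde u\|^2 .
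\]
Multiplying by $e^{2\mu t}$ and integrating, we get
\[
\int_0^\infty e^{2\mu t}\,\tilde u_x(0,t)^2\,dt\lesssim\|\tilde u_0\|^2.
\]
By density the trace is defined, and obeys this bound, for all $\tilde u_0\in L^2$. Define $\hat u$ by \eqref{obssol}. The Cauchy-Schwarz inequality gives
\[
\|\hat u(t)\|\lesssim e^{-\lambda t}\Big(\|\hat u_0\|+\int_0^te^{\lambda s}|\tilde u_x(0,s)|\,ds\Big)\lesssim e^{-\lambda t}\big(\|\hat u_0\|+\|\tilde u_0\|\big).
\]
As $u=\hat u-\tilde u$, Theorem \ref{single} is proved. \qed

\section{Conclusion}
For the plants considered here, the kernel model is overdetermined only because the whole target system is fixed in advance. If one prescribes the damping and the symmetry of the target (and its sign at even order), a Volterra kernel exists for every length and every decay rate. The uncontrolled end needs only $\lfloor n/2\rfloor$ Dirichlet conditions, where the classical target needs $n-1$. For KdV this removes both the trace term and the restriction to slow decay from the designs of \cite{OB,BO}. It also shows that the Neumann control problem of \cite{CL} has a Volterra solution, obtained by factoring an observability Gramian.

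We have treated only Dirichlet conditions at the uncontrolled end, and we have not tracked the dependence of the constants on $\lambda$. The nonlinear result concerns small data and state feedback. For plants that violate $(\mathrm H_0)$, Proposition \ref{sharp}(c) shows that a general theory would need rougher kernels or a wider class of targets.

\end{document}
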